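# Contractible Superlevel Sets in (Robust) Reinforcement Learning Without Ergodicity, with Application to Minimax Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the topology of superlevel sets in average-reward policy optimization. These sets are known to be connected when every policy has a unique stationary distribution. We remove that assumption and strengthen the conclusion. In every finite Markov decision process (MDP), each nonempty superlevel set is contractible, although the objective may be discontinuous and the set may be neither open nor closed. Any two of its policies are joined inside it by at most $|\mathcal S|$ line segments, where $\mathcal S$ is the state space. Both statements also hold for the worst-case objective over any compact $s$-rectangular set of rewards and transition kernels, and hence for zero-sum Markov games.

As an application, we show that the known connectedness and minimax theorems for over-parameterized softmax networks hold in every finite MDP. For tabular policies, we give a necessary and sufficient condition on the transition kernel for the minimax equality under reward attack.

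## 1 Introduction

The objective of policy optimization in reinforcement learning (RL) is not concave, yet it shares global features with concave functions. Zeng, Doan and Romberg (2023) prove that the superlevel sets of the average reward are connected, for tabular policies and for a class of neural policies, provided that every policy induces an ergodic Markov chain. Their proof interpolates linearly between state-action frequencies.

Ergodicity excludes any task with an absorbing goal, an irreversible action, or the option to stay in place. Without it, the frequencies can jump as the policy varies, and the set of attainable frequencies need not be convex. The interpolation is also unavailable when an adversary chooses the transition kernel, since the objective is then no longer a linear function of one frequency vector.

We show that the superlevel sets remain well behaved in all these cases. Our argument uses the monotonicity of Bellman operators in place of the convexity of frequencies.

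### 1.1 Main Contribution

Our main result, Theorem 1, makes no assumption on the chain structure. It shows that every nonempty superlevel set is contractible, so it is connected and has no holes of any dimension. It also provides connecting paths that change the policy at one state at a time. Both conclusions hold for robust objectives. For an ordinary MDP, a single deformation of the policy space contracts the superlevel sets of all levels and all initial distributions at once.

Zeng et al. (2023) also prove "equiconnectedness", meaning that one path serves all reward functions. We show that this can fail in a communicating MDP with three states, and that it holds whenever the number of recurrent classes is constant (Theorem 2). As a result, their theorem on neural policies holds in full without ergodicity (Theorem 3).

Finally, we characterize the MDPs in which the tabular minimax equality holds under reward attack (Theorem 4).

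### 1.2 Related Works

**Connected Superlevel Sets in MDPs.** Besides Zeng et al. (2023), the closest result is Theorem 66 of Müller and Montúfar (2022). It gives connectedness for discounted MDPs, and for average-reward MDPs in which every policy has a unique stationary distribution. The objective is continuous in both works. The effect of changing a policy at one state is described by Dadashi et al. (2019). For multichain MDPs, Lee and Ryu (2026) analyze policy gradient methods on fully supported policies, where the objective is again continuous. We know of no earlier connectedness or contractibility theorem for general multichain or robust average-reward objectives.

**Monotone Paths and Contractibility.** A set is *monovex* if any two of its points are joined inside it by a path that is monotone in each coordinate. Buhovsky, Solan and Solan (2018) prove that open monovex sets and closed monovex sets are contractible, and Solan (2018) applies this to best responses in a variant of discounted stochastic games. Buhovsky et al. also give a monovex set, neither open nor closed, that is not contractible. Our superlevel sets can be neither open nor closed, so monotone paths alone do not suffice.

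We combine two classical ideas instead. First, policy improvement orients a finite grid of policies (Gärtner, Morris and Rüst, 2008; Klaus, 2014), and such orientations allow a polytope to be dismantled vertex by vertex (Williamson Hoke, 1988). Second, the extension theorem of Dugundji (1951) remains valid when convex hulls are replaced by small nested contractible sets (Horvath, 1991).

**Robust RL and Minimax Theorems.** We use the $s$-rectangular uncertainty of Wiesemann, Kuhn and Rustem (2013). Its average-reward theory is developed by Grand-Clément, Petrik and Vieille (2023). Stationary policies are known to be insufficient for constrained multichain problems (Hordijk and Kallenberg, 1984). Building on Mannor and Tsitsiklis (2005), Yu, Baek and Lee (2026) prove strong duality over stationary policies in weakly communicating MDPs and ask about the multichain case. Theorem 4 identifies the exact class of kernels for strictly feasible problems.

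**Connected Level Sets of Neural Networks.** Following Nguyen (2019), Zeng et al. (2023) require a first layer of width $2|\mathcal S|$. In supervised learning with $N$ samples, Nguyen (2021) lowers $2N$ to $N+1$. We use Nguyen's techniques, with a bias vector replacing one neuron. The new content of our neural theorem is the class of objectives it covers.

### 1.3 Connection between Ergodicity and Superlevel Sets

A small example shows what changes without ergodicity. Three states lie on a cycle $1\to2\to3\to1$, and the initial state is uniform. At state $i$ the agent moves on with probability $x_i$ and otherwise stays. Consider two rewards that vanish on moves and pay
$$r=(0,\tfrac12,1),\qquad r'=(1,\tfrac12,0)$$
for staying at states $1,2,3$. If all $x_i$ are positive, moves have positive frequency, so the average rewards satisfy $J_r+J_{r'}<1$. Otherwise the chain is absorbed, and the values are as follows.

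| $\{i:x_i>0\}$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{2,3\}$ | $\{1,3\}$ |
|---|---|---|---|---|---|---|---|
| $J_r$ | 1/2 | 2/3 | 2/3 | 1/6 | 1 | 0 | 1/2 |
| $J_{r'}$ | 1/2 | 1/3 | 1/3 | 5/6 | 0 | 1 | 1/2 |

The set $\{J_r\ge 2/3\}$ is neither open nor closed in $[0,1]^3$. Moreover,
$$\{J_r\ge\tfrac23\}\cap\{J_{r'}\ge\tfrac13\}=\{(t,0,0):0<t\le1\}\cup\{(0,t,0):0<t\le1\},$$
which is disconnected. This has three consequences.

- No policy attains the midpoint of the frequencies of $(1,0,0)$ and $(0,1,0)$.
- No single path between these two policies serves both rewards.
- The worst case over the non-rectangular set $\{r,\,r'+\frac13\}$ has a disconnected superlevel set, so rectangularity cannot be dropped from Theorem 1.

**Outline of the paper.** Section 2 treats tabular policies and Section 3 treats neural policies. Section 4 gives the applications, and Section 5 concludes. The proofs are in the appendix.

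## 2 Contractible Superlevel Set Under Tabular Policy

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces. We write $\Delta_E$ for the probability simplex over a finite set $E$ and $\delta_e$ for a point mass. The policy space is $\Pi=\Delta_{\mathcal A}^{\mathcal S}$, and $\pi_s=\pi(\cdot\mid s)$. Vector inequalities are entrywise, and $\|\cdot\|$ is the largest absolute entry.

A *model* $q=(q_s)_{s\in\mathcal S}$ lists the rewards and transition probabilities $q_s=(r(s,a),\mathcal P(\cdot\mid s,a))_{a\in\mathcal A}$. A policy and a model determine a row-stochastic matrix $P^{\pi,q}$ and an expected reward vector $r^{\pi,q}$. The vector of average rewards is
$$g^{\pi,q}=P_\infty^{\pi,q}\,r^{\pi,q},\qquad\text{where } P_\infty=\lim_{K\to\infty}\frac1K\sum_{k=0}^{K-1}P^k .$$

We fix an *$s$-rectangular* set of models $\mathcal Q=\prod_s\mathcal Q_s$. Each $\mathcal Q_s$ is nonempty and compact, and need not be convex. We call $\mathcal Q$ *$(s,a)$-rectangular* if each $\mathcal Q_s$ is itself a product over actions. An ordinary MDP is the case where $\mathcal Q$ is a single point, and it is $(s,a)$-rectangular.

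For an initial distribution $\rho\in\Delta_{\mathcal S}$ and a level $\lambda\in\mathbb R$, define
$$g^\pi(s)=\inf_{q\in\mathcal Q}g^{\pi,q}(s),\qquad J_\rho(\pi)=\inf_{q\in\mathcal Q}\rho^\top g^{\pi,q},\qquad \mathcal U_{\lambda,\rho}=\{\pi\in\Pi:J_\rho(\pi)\ge\lambda\}.$$

**Definition 1.** A set $\mathcal U$ is *connected* if any two of its points are joined by a continuous path in $\mathcal U$. A nonempty $\mathcal U$ is *contractible* if its identity map is homotopic within $\mathcal U$ to a constant map. It is an *absolute retract* if, for every closed subset $Z_0$ of a metric space $Z$, every continuous map $Z_0\to\mathcal U$ extends to a continuous map $Z\to\mathcal U$.

An absolute retract is contractible, as one sees by taking $Z=\mathcal U\times[0,1]$ and $Z_0=\mathcal U\times\{0,1\}$.

**Definition 2** (Zeng et al., 2023)**.** A family of functions $\{f_y\}$ on a space is *equiconnected* if any two points $x,x'$ are joined by one path along which $f_y\ge\min\{f_y(x),f_y(x')\}$ for every $y$.

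A *box* is a product $\prod_s\mathcal B_s$ of convex sets $\mathcal B_s\subseteq\Delta_{\mathcal A}$. Examples are $\Pi$, the set $\Pi_+$ of policies with all entries positive, and the balls of $\|\cdot\|$ in $\Pi$. We write $\operatorname{box}(\Phi)$ for the smallest box containing $\Phi\subseteq\Pi$.

**Theorem 1.** *The following hold for every compact $s$-rectangular $\mathcal Q$, and in particular for every finite MDP.*

*(a) Any $\pi,\pi'\in\Pi$ are joined by a path of at most $|\mathcal S|$ line segments, each of which changes $\pi_s$ to $\pi'_s$ at one state $s$, along which*
$$J_\rho\ge\min\{J_\rho(\pi),J_\rho(\pi')\}\quad\text{for all }\rho\in\Delta_{\mathcal S}.$$

*(b) For every $\lambda$, $\rho$ and box $\mathcal B$, the set $\mathcal U_{\lambda,\rho}\cap\mathcal B$ is empty or an absolute retract. In particular, every nonempty superlevel set is contractible.*

*(c) If $\mathcal Q$ is $(s,a)$-rectangular, there are a policy $\pi^\star$ and a continuous map $H:\Pi\times[0,1]\to\Pi$ such that, for all $\pi$, $t$ and $\rho$,*
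$$H(\pi,0)=\pi,\qquad H(\pi,1)=\pi^\star,\qquad J_\rho(H(\pi,t))\ge J_\rho(\pi).$$

The path in (a) has $\ell_1$-length exactly $\|\pi-\pi'\|_1$, so staying above a level never requires a detour. The theorem also holds for discounted rewards, by the same proof without the limits in the discount factor.

The main step is to construct a rule for averaging finitely many policies so that the result is at least as good as one of them (Proposition 1). Discounted values need not converge uniformly to average values on $\Pi$, but they do on each finite grid of policies. We therefore choose a separate discount factor for each grid and use it to contract a complex formed by the good policies of that grid. The complexes themselves do not depend on the discount factors, which lets us fit them together.

We next let the reward vary. For a single transition kernel, write $J_{r,\rho}(\pi)=r^\top\widehat\mu_\pi$, where
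$$\widehat\mu_\pi(s,a)=(\rho^\top P^\pi_\infty)(s)\,\pi(a\mid s).$$
By Section 1.3, equiconnectedness in $r$ needs some hypothesis.

**Theorem 2.** *Fix a transition kernel and $\rho$. Let $\mathcal B$ be a box whose policies all induce the same number of recurrent classes. Then any $\pi,\pi'\in\mathcal B$ are joined by a path in $\mathcal B$ whose image under $\widehat\mu$ is the segment $[\widehat\mu_\pi,\widehat\mu_{\pi'}]$. Hence $\{J_{r,\rho}\}_r$ is equiconnected on $\mathcal B$, and $\{\widehat\mu_\pi:\pi\in\mathcal B\}$ is convex.*

The hypothesis holds for $\mathcal B=\Pi$ in every unichain MDP, which recovers Theorem 1 of Zeng et al. (2023). It holds for $\mathcal B=\Pi_+$ in every MDP, because all policies in $\Pi_+$ have the same transition graph.

## 3 Connected Superlevel Set Under Neural Network Parameterized Policy

Let the rows of $X\in\mathbb R^{|\mathcal S|\times n_0}$ be pairwise distinct state features. A network with $L\ge2$ layers has parameters $\theta=(W_k,b_k)_{k=1}^L$, where $W_k\in\mathbb R^{n_{k-1}\times n_k}$, $b_k\in\mathbb R^{n_k}$ and $n_L=|\mathcal A|$. We write $\Omega$ for the parameter space. The network computes
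$$Y_1=XW_1+\mathbf 1b_1^\top,\qquad Y_k=\sigma(Y_{k-1})W_k+\mathbf 1b_k^\top\quad(2\le k\le L),\qquad \pi_\theta=\psi(Y_L),$$
where $\sigma$ acts entrywise and the softmax $\psi$ acts on rows.

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is strictly monotonic and onto, and its translates are linearly independent.

**Assumption 2.** The widths satisfy $n_1\ge|\mathcal S|$ and $n_2>\dots>n_L$.

Assumption 1 restates the activation assumption of Zeng et al. (2023) and covers leaky ReLU. Assumption 2 is weaker than their requirement that $n_1\ge2|\mathcal S|$ and $n_1>n_2>\dots>n_L$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For every compact $s$-rectangular $\mathcal Q$, the family $\{\theta\mapsto J_\rho(\pi_\theta)\}_\rho$ is equiconnected on $\Omega$. In particular, every superlevel set $\{\theta:J_\rho(\pi_\theta)\ge\lambda\}$ is connected.*

*(b) For every transition kernel and every $\rho$, the family $\{\theta\mapsto J_{r,\rho}(\pi_\theta)\}_r$ is equiconnected on $\Omega$.*

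*Part (a) also holds if $\psi$ is the Euclidean projection onto $\Delta_{\mathcal A}$, in which case the network can output deterministic policies.*

## 4 Application to Robust Reinforcement Learning

### 4.1 Minimax Theorem

Fix a transition kernel, and let an attacker choose the reward from a nonempty compact convex set $\mathcal C\subset\mathbb R^{\mathcal S\times\mathcal A}$. This set need not be rectangular. Zeng et al. (2023) prove the minimax equality for this game under ergodicity. For softmax networks that assumption is unnecessary.

**Corollary 1.** *Under Assumptions 1 and 2, for every transition kernel, $\rho$ and $\mathcal C$,*
$$\sup_{\theta\in\Omega}\min_{r\in\mathcal C}J_{r,\rho}(\pi_\theta)=\min_{r\in\mathcal C}\sup_{\theta\in\Omega}J_{r,\rho}(\pi_\theta).$$

For tabular policies the answer depends on the kernel. Let $\bar\pi$ be the policy that always chooses an action uniformly at random.

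**Theorem 4.** *For a transition kernel, the following are equivalent.*

*(i) Every state that is recurrent under some policy is recurrent under $\bar\pi$.*

*(ii) For every $\rho$ and $\mathcal C$,*
$$\sup_{\pi\in\Pi}\min_{r\in\mathcal C}J_{r,\rho}(\pi)=\min_{r\in\mathcal C}\sup_{\pi\in\Pi}J_{r,\rho}(\pi).$$

*(iii) For all $\rho,r,r',\lambda$ such that some policy has $J_{r',\rho}>\lambda$,*
$$\sup_{\pi\in\Pi:\,J_{r',\rho}(\pi)\ge\lambda}J_{r,\rho}(\pi)=\inf_{y\ge0}\sup_{\pi\in\Pi}\big[J_{r,\rho}(\pi)+y(J_{r',\rho}(\pi)-\lambda)\big].$$

Condition (i) includes all weakly communicating MDPs. It also allows any number of closed classes, with the agent influencing which one is entered.

### 4.2 Example – Zero-Sum Markov Games

Suppose that an opponent with finitely many actions moves simultaneously with the agent and affects both rewards and transitions. Let $\mathcal Q_s$ contain one local model for each opponent action at $s$. Against a stationary policy, the opponent faces a finite MDP and so has a stationary deterministic best response (Puterman, 1994, Chapter 9). Thus $J_\rho(\pi)$ is the average payoff that $\pi$ guarantees, and Theorem 1 gives the following.

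**Corollary 2.** *In every finite zero-sum Markov game, the stationary policies that guarantee average payoff at least $\lambda$ from a given initial distribution form an empty or contractible set.*

Part (c) of Theorem 1 does not extend to all such games. Take a game in the style of Everett (1957), with one nonabsorbing state of reward $0$, an absorbing win of reward $1$, and an absorbing loss of reward $0$. Against the first opponent action, $a$ stays and $b$ wins. Against the second, $a$ wins and $b$ loses. Playing $b$ with probability $x$ guarantees $1-x$ if $x>0$, and $0$ if $x=0$. Hence there is no best policy $\pi^\star$.

## 5 Conclusions & Future Work

Nonempty superlevel sets of tabular policy optimization are contractible in every finite MDP and under every compact $s$-rectangular uncertainty set. The chain structure matters when one path or one policy must serve several rewards, and Theorem 4 describes its role in the minimax equality exactly. Our proof depends on finite grids of policies, and we do not know which conclusions survive for countably many states. We also leave open an exact characterization of the kernels for which equiconnectedness in the reward holds on all of $\Pi$.

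## A Proof of Theorems

We use the following facts about a finite stochastic matrix $P$ (Puterman, 1994, Appendix A). The limit $P_\infty$ exists and equals $\lim_{\gamma\uparrow1}(1-\gamma)(I-\gamma P)^{-1}$. It is the projection onto the kernel of $I-P$ along the range of $I-P$, and its rank is the number of recurrent classes. The matrix $I-P+P_\infty$ is invertible.

### A.1 Proof of Theorem 1

For $\gamma\in(0,1)$, $f\in\Delta_{\mathcal A}$ and $v\in\mathbb R^{\mathcal S}$, let
$$T_{\gamma,s}(f,v)=\min_{q_s\in\mathcal Q_s}\sum_af(a)\big[(1-\gamma)r(s,a)+\gamma\,\mathcal P(\cdot\mid s,a)^\top v\big].$$
This function is nondecreasing and $\gamma$-Lipschitz in $v$. It is concave in $f$, and affine in $f$ if $\mathcal Q$ is $(s,a)$-rectangular. Let $v_\gamma^\pi$ be the fixed point of $T^\pi_\gamma v=(T_{\gamma,s}(\pi_s,v))_s$. For any monotone contraction $T$ with fixed point $v$, iterating $T$ gives
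$$Tu\ge u\ \Rightarrow\ v\ge Tu,\qquad\qquad Tu\le u\ \Rightarrow\ v\le Tu.\tag{1}$$

A *grid* is a product $F=\prod_sF_s$ of nonempty finite sets $F_s\subset\Delta_{\mathcal A}$. We need the following results, which are proved in Appendices B and C.

**Lemma 1.** *For every $\pi$ and $\rho$, we have $\lim_{\gamma\uparrow1}v_\gamma^\pi=g^\pi$ and $J_\rho(\pi)=\rho^\top g^\pi$.*

**Lemma 2.** *Every grid $F$ contains a policy $\underline x$ with $g^\pi\ge g^{\underline x}$ for all $\pi\in\operatorname{box}(F)$. If $\mathcal Q$ is $(s,a)$-rectangular, $F$ also contains a policy $\overline x$ with $g^\pi\le g^{\overline x}$ for all $\pi\in\operatorname{box}(F)$.*

**Lemma 3.** *For every grid $F$ there are a function $h:F\to\mathbb R$ and, for each $x\in F$, a subgrid $N(x)=\prod_sN_s(x)$ containing $x$, such that for all $y\in F\setminus\{x\}$:*

1. *if $y\in N(x)$, then $h(y)>h(x)$ and $g^y\ge g^x$;*
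2. *if $y_s\notin N_s(x)$ at every state with $y_s\ne x_s$, then $h(y)<h(x)$.*

**Proposition 1.** *There is a map $\Psi$ from the finitely supported probability measures on $\Pi$ to $\Pi$ with the following property. For every nonempty finite $\Phi\subset\Pi$, the map $\Psi$ is continuous on $\Delta_\Phi$, and every $\nu\in\Delta_\Phi$ satisfies*
$$\Psi(\nu)\in\operatorname{box}(\Phi),\qquad g^{\Psi(\nu)}\ge g^\pi\ \text{ for some }\pi\in\Phi.\tag{2}$$

**Part (a).** Apply Lemma 3 to $F=\prod_s\{\pi_s,\pi'_s\}$, and start from the pair $(x,y)=(\pi,\pi')$. If $x\ne y$, some state with $x_s\neq y_s$ has $y_s\in N_s(x)$ or $x_s\in N_s(y)$. Otherwise item 2 would give both $h(y)<h(x)$ and $h(x)<h(y)$.

In the first case overwrite $x_s$ by $y_s$, and in the second overwrite $y_s$ by $x_s$. By item 1, neither $g^x$ nor $g^y$ decreases in any entry. Each step removes one disagreement, so $x=y$ after at most $|\mathcal S|$ steps.

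List the successive values of $x$, followed by those of $y$ in reverse order, and join consecutive policies by segments. Each segment changes $\pi_s$ to $\pi'_s$ at one state. Every listed policy has $g\ge g^\pi$ or $g\ge g^{\pi'}$. Each segment is the box of a two-point grid, so by Lemma 2 the same holds at all its points. Lemma 1 now gives the claim for every $\rho$.

**Part (b).** Let $\mathcal U=\mathcal U_{\lambda,\rho}\cap\mathcal B$ be nonempty. By (2) and Lemma 1, $\Psi$ sends measures supported in $\mathcal U$ into $\mathcal U$. We run Dugundji's construction with $\Psi$ in place of convex combination.

Let $Z_0$ be closed in a metric space $(Z,d)$, and let $\chi:Z_0\to\mathcal U$ be continuous. We may assume $Z_0\ne\emptyset$. Cover $Z\setminus Z_0$ by the open balls with center $z$ and radius $d(z,Z_0)/2$. Since metric spaces are paracompact, there is a locally finite partition of unity $(\xi_i)$ on $Z\setminus Z_0$ such that each $\xi_i$ vanishes outside one of these balls, with center $z_i$. Choose $y_i\in Z_0$ with $d(z_i,y_i)\le2d(z_i,Z_0)$, and extend $\chi$ by
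$$\chi(z)=\Psi\Big(\sum_i\xi_i(z)\,\delta_{\chi(y_i)}\Big)\in\mathcal U,\qquad z\notin Z_0 .$$
Near any point of $Z\setminus Z_0$, the argument of $\Psi$ varies continuously in a single simplex $\Delta_\Phi$. Hence $\chi$ is continuous there.

Now fix $y\in Z_0$. If $\xi_i(z)>0$, then $d(z_i,Z_0)\le\frac12d(z_i,Z_0)+d(z,y)$, so $d(z_i,Z_0)\le2d(z,y)$. Therefore
$$d(y_i,y)\le d(y_i,z_i)+d(z_i,z)+d(z,y)\le6d(z,y).$$
Since balls in $\Pi$ are boxes, (2) gives
$$\|\chi(z)-\chi(y)\|\le\sup\{\|\chi(y')-\chi(y)\|:y'\in Z_0,\ d(y',y)\le6d(z,y)\}.$$
The right side tends to $0$ as $z\to y$, so the extension is continuous on $Z$.

**Part (c).** The closed ball in $\Pi$ with center $\pi$ and radius $\tau$ is a product of polytopes, so it is the box of a grid. By Lemma 2 it contains a policy $b(\pi,\tau)$ whose vector $g$ is at least that of every policy in the ball. For $\tau\ge1$ the ball is $\Pi$, and we always choose the same policy $\pi^\star$.

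Cover $\Pi\times(0,1]$ by the relatively open sets
$$O(\pi',t')=\{(\pi,t):\|\pi-\pi'\|<t',\ t'/2<t<2t'\},\qquad(\pi',t')\in\Pi\times(0,1].$$
Take a locally finite partition of unity $(\xi_i)$ with $\xi_i$ vanishing outside $O(\pi^i,t_i)$. Put $b^i=b(\pi^i,2t_i)$ and
$$H(\pi,0)=\pi,\qquad H(\pi,t)=\Psi\Big(\sum_i\xi_i(\pi,t)\,\delta_{b^i}\Big)\quad(t>0).$$
As before, $H$ is continuous for $t>0$. If $\xi_i(\pi,t)>0$, then $g^{b^i}\ge g^\pi$ and $\|b^i-\pi\|\le3t_i\le6t$. By (2),
$$g^{H(\pi,t)}\ge g^\pi,\qquad\|H(\pi,t)-\pi\|\le6t.$$
The first inequality gives the bound on $J_\rho$, and the second gives continuity at $t=0$. Finally, $\xi_i(\pi,1)>0$ forces $2t_i>1$ and hence $b^i=\pi^\star$. Thus $H(\pi,1)=\pi^\star$. $\blacksquare$

### A.2 Proof of Theorem 2

For $w\in[0,1]^{\mathcal S}$, define $\pi^w\in\mathcal B$ by $\pi^w_s=(1-w_s)\pi_s+w_s\pi'_s$. We apply the frequency interpolation of Müller and Montúfar (2022) and Zeng et al. (2023) to discounted problems, and then pass to a limit.

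Let $\rho_\gamma=\gamma\rho+(1-\gamma)\mathbf 1/|\mathcal S|$. For a policy $x$, let $d^x$ be the unique solution of
$$d=(1-\gamma)\rho_\gamma+\gamma(P^x)^\top d.\tag{3}$$
Its entries are positive. Put $\widehat\mu^\gamma_x(s,a)=d^x(s)\,x(a\mid s)$. For $\alpha\in[0,1]$, set
$$d_\alpha=(1-\alpha)d^\pi+\alpha d^{\pi'},\qquad w_s(\alpha)=\alpha d^{\pi'}(s)/d_\alpha(s).$$
Then $d_\alpha(s)\pi_s^{w(\alpha)}=(1-\alpha)d^\pi(s)\pi_s+\alpha d^{\pi'}(s)\pi'_s$. Hence $d_\alpha$ solves (3) for $\pi^{w(\alpha)}$, and
$$\widehat\mu^\gamma_{\pi^{w(\alpha)}}=(1-\alpha)\widehat\mu^\gamma_\pi+\alpha\widehat\mu^\gamma_{\pi'}.\tag{4}$$

Each $w_s$ increases continuously and strictly from $0$ to $1$. Reparameterize the curve by $t=|\mathcal S|^{-1}\sum_sw_s$ and call the result $w^\gamma(t)$. Each of its coordinates is $|\mathcal S|$-Lipschitz. By the Arzelà–Ascoli theorem, $w^\gamma$ converges uniformly along a sequence $\gamma\uparrow1$ to a continuous curve $w^\ast$ from $\mathbf 0$ to $\mathbf 1$.

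For $P=P^{\pi^w}$, the rank of $I-P$ does not depend on $w$. Its kernel and range therefore vary continuously, and so does $P_\infty$ (see also Schweitzer, 1968). From $(I-P_\infty)(I-P+P_\infty)=I-P$ we obtain
$$(1-\gamma)(I-\gamma P)^{-1}-P_\infty=(1-\gamma)\,\big[(I-\gamma P)^{-1}(I-P)\big]\,(I-P+P_\infty)^{-1}.$$
The bracket equals $I-(1-\gamma)(I-\gamma P)^{-1}P$, a difference of stochastic matrices. The last factor is continuous on $[0,1]^{\mathcal S}$ and hence bounded. Thus $\widehat\mu^\gamma_{\pi^w}$ converges uniformly in $w$ to the continuous function $\widehat\mu_{\pi^w}$.

Passing to the limit in (4) shows that $\widehat\mu_{\pi^{w^\ast(t)}}\in[\widehat\mu_\pi,\widehat\mu_{\pi'}]$ for all $t$. This curve is continuous and joins the two endpoints, so it covers the segment. The remaining claims follow from $J_{r,\rho}=r^\top\widehat\mu$. $\blacksquare$

### A.3 Proof of Theorem 3

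Call a continuous map *regular* if it has a continuous right inverse and all its fibers are connected. Suppose that two points have images joined by a path $p$. Then the points are joined by a path that maps into $p$: move within the first fiber to the image of the right inverse, follow the right inverse along $p$, and move within the last fiber.

In particular, preimages of connected sets under regular maps are connected, so compositions of regular maps are regular. The product of a regular map with an identity map is also regular. The next lemma is proved in Appendix C.

**Lemma 4.** *Under Assumptions 1 and 2, the map $(W_1,b_1,W_2,b_2)\mapsto Y_2$ onto $\mathbb R^{|\mathcal S|\times n_2}$ is regular. For $3\le k\le L$, so is the map $(Y,W,b)\mapsto\sigma(Y)W+\mathbf 1b^\top$ from $\mathbb R^{|\mathcal S|\times n_{k-1}}\times\mathbb R^{n_{k-1}\times n_k}\times\mathbb R^{n_k}$ onto $\mathbb R^{|\mathcal S|\times n_k}$.*

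By composition, $\theta\mapsto Y_L$ is regular. The softmax is regular onto $\Pi_+$, since its fibers are affine and the entrywise logarithm is a right inverse. Hence $\theta\mapsto\pi_\theta$ is regular onto $\Pi_+$.

Given $\theta$ and $\theta'$, the path of Theorem 1(a) from $\pi_\theta$ to $\pi_{\theta'}$ stays in $\Pi_+$. Lifting it proves (a). Lifting the path of Theorem 2 with $\mathcal B=\Pi_+$ proves (b).

The Euclidean projection has convex fibers (translated normal cones), and the inclusion is a right inverse. It is therefore regular onto $\Pi$, which proves the last claim. $\blacksquare$

### A.4 Proof of Corollary 1 and Theorem 4

Fix $\rho$, and let $\mathcal D=\{\widehat\mu_\pi:\pi\in\Pi\}$ and $\mathcal D_+=\{\widehat\mu_\pi:\pi\in\Pi_+\}$. Neither side of a minimax equality for $r^\top\mu$ changes when the set of frequencies is replaced by its closure. The equality holds for a bilinear function on a product of compact convex sets (Sion, 1958). The set $\mathcal D_+$ is convex by Theorem 2, and the softmax network realizes exactly $\Pi_+$. This proves Corollary 1.

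Let $R_1,\dots,R_k$ be the recurrent classes of $\bar\pi$, and let $R$ be their union. No action leaves any $R_j$.

**(i) implies (ii) and (iii).** We first show that $\mathcal D\subseteq\overline{\mathcal D_+}$. Let $\alpha_j(\pi)$ be the probability that the chain ever visits $R_j$. By (i), the states outside $R$ are transient under every policy, so the corresponding principal submatrix of $I-P^\pi$ is always invertible. Hence $\alpha_j$ is a continuous function of $(\pi_s)_{s\notin R}$.

Fix $\pi$, and let $\bar m_j$ be the stationary state-action distribution of $\bar\pi$ on $R_j\times\mathcal A$. It is positive there. We can write $\widehat\mu_\pi=\sum_j\alpha_j(\pi)m_j$, where $m_j$ is a distribution on $R_j\times\mathcal A$ satisfying
$$\sum_am_j(s',a)=\sum_{s,a}m_j(s,a)\mathcal P(s'\mid s,a)\quad\text{for all }s'.\tag{5}$$
If $\alpha_j(\pi)=0$, we take $m_j=\bar m_j$.

For $0<\epsilon<1$, put $m_j^\epsilon=(1-\epsilon)m_j+\epsilon\bar m_j$. Define $\pi^\epsilon\in\Pi_+$ by taking $\pi_s^\epsilon$ proportional to $m_j^\epsilon(s,\cdot)$ on $R_j$, and $\pi^\epsilon_s=(1-\epsilon)\pi_s+\epsilon\bar\pi_s$ outside $R$. Under $\pi^\epsilon$ the class $R_j$ is irreducible. Since $m_j^\epsilon$ satisfies (5), it is the stationary state-action distribution there. Thus
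$$\widehat\mu_{\pi^\epsilon}=\sum_j\alpha_j(\pi^\epsilon)m_j^\epsilon\to\widehat\mu_\pi\qquad(\epsilon\to0).$$

So $\overline{\mathcal D}=\overline{\mathcal D_+}$ is convex, and (ii) follows. For (iii), convexity and strict feasibility make every feasible point of $\overline{\mathcal D}$ a limit of strictly feasible points of $\overline{\mathcal D}$. These are in turn limits of feasible points of $\mathcal D$. Both sides of (iii) are therefore unchanged on replacing $\mathcal D$ by $\overline{\mathcal D}$, and they agree by Lagrangian duality for convex programs under Slater's condition.

**If (i) fails, then (ii) and (iii) fail.** Let $s_0\notin R$ be recurrent under $\pi^0$. Take $\rho=\delta_{s_0}$, and let $r$ and $r'$ be the indicators of $\{s_0\}$ and $R$. If a policy has $J_{r,\rho}>0$, then $s_0$ is recurrent under it and cannot reach the closed set $R$. Hence every policy has $J_{r,\rho}=0$ or $J_{r',\rho}=0$.

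The pair $(J_{r,\rho},J_{r',\rho})$ equals $(c,0)$ at $\pi^0$ for some $c>0$, and it equals $(0,1)$ at $\bar\pi$. For $\mathcal C=[r,r']$, the left side of (ii) is $0$, while the right side is at least
$$\min_{y\in[0,1]}\max\{cy,\,1-y\}>0.$$
For $\lambda=\frac12$, the left side of (iii) is $0$, while the right side is at least $\inf_{y\ge0}\max\{c-y/2,\,y/2\}=c/2$. $\blacksquare$

## B Proof of Proposition 1

For a subset $G$ of a grid $F$, define
$$K(G)=\Big\{z\in\prod_s\Delta_{F_s}:\ \prod_s\operatorname{supp}z_s\subseteq G\Big\}.$$
This is the union of the faces of $\prod_s\Delta_{F_s}$ whose vertices all lie in $G$. With $N$ as in Lemma 3, call $G$ *stable* if $N(x)\subseteq G$ for every $x\in G$.

**Lemma 5.** *If $G$ is nonempty and stable, then $K(G)$ is contractible.*

For a nonempty finite $\Phi\subset\Pi$, let
$$F_\Phi=\prod_s\{\pi_s:\pi\in\Phi\},\qquad G_\Phi=\{x\in F_\Phi:g^x\ge g^\pi\text{ for some }\pi\in\Phi\},\qquad K_\Phi=K(G_\Phi).$$
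The set $G_\Phi$ contains $\Phi$ and is stable by item 1 of Lemma 3. Hence $K_\Phi$ is contractible. The definition of $K_\Phi$ does not involve $h$ or $N$. If $\Phi'\subseteq\Phi$, then $G_{\Phi'}\subseteq G_\Phi$, and so $K_{\Phi'}\subseteq K_\Phi$ when measures are extended by zero.

We construct continuous maps $\kappa_\Phi:\Delta_\Phi\to K_\Phi$ such that $\kappa_\Phi$ restricts to $\kappa_{\Phi'}$ on each face $\Delta_{\Phi'}$. The construction is by induction on $|\Phi|$. If $|\Phi|=1$, both spaces are single points. If $|\Phi|\ge2$, the maps on the proper faces agree on overlaps, so they define a continuous map from the boundary sphere of $\Delta_\Phi$ to $K_\Phi$. This map is null-homotopic because $K_\Phi$ is contractible. It therefore extends to $\Delta_\Phi$, and we choose one extension.

Define $\beta(z)\in\Pi$ by $\beta(z)_s=\sum_fz_s(f)\,f$, and set
$$\Psi(\nu)=\beta(\kappa_\Phi(\nu)),\qquad\nu\in\Delta_\Phi.$$
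This does not depend on the choice of $\Phi\supseteq\operatorname{supp}\nu$, and it is continuous on $\Delta_\Phi$.

It remains to check (2). Let $z=\kappa_\Phi(\nu)$ and $E=\prod_s\operatorname{supp}z_s\subseteq G_\Phi$. Then $\Psi(\nu)\in\operatorname{box}(E)\subseteq\operatorname{box}(\Phi)$. By Lemma 2, $g^{\Psi(\nu)}\ge g^x$ for some $x\in E$. By the definition of $G_\Phi$, we have $g^x\ge g^\pi$ for some $\pi\in\Phi$. $\blacksquare$

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma 1

Vanishing-discount results of this kind are known (Grand-Clément et al., 2023). We give a proof for our exact setting, using invariant measures in the spirit of Renault and Venel (2017). Fix $\pi$ and drop it from the notation.

By definition,
$$v_\gamma\le(1-\gamma)r^q+\gamma P^qv_\gamma\quad\text{for all }q\in\mathcal Q,\tag{6}$$
and by compactness and rectangularity one model gives equality in all entries. Let $v_\gamma^q=(1-\gamma)(I-\gamma P^q)^{-1}r^q$. By (1), $v_\gamma=\min_qv_\gamma^q$, with one model attaining the minimum at all states. Since $v^q_\gamma\to g^q$, we get $\limsup_{\gamma\uparrow1}v_\gamma\le g$.

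Let $\mathcal Q'\subseteq\mathcal Q$ be finite and $s$-rectangular, with discounted value $v'_\gamma$. The same reasoning gives
$$v'_\gamma\to g':=\min_{q\in\mathcal Q'}g^q\ge g.$$
Some $q'\in\mathcal Q'$ is the discounted minimizer along a sequence $\gamma\uparrow1$, so $g'=g^{q'}$. Taking limits in (6) for $\mathcal Q'$ gives $g'\le P^qg'$ for all $q\in\mathcal Q'$.

Every finite subset of $\mathcal Q$ lies in such a $\mathcal Q'$. Given $q$ and $\epsilon>0$, choose $\mathcal Q'$ to contain $q$ and an $\epsilon$-minimizer of $g^{\cdot}(s)$ for each state $s$. Then $g\le g^{q'}=g'\le g+\epsilon\mathbf 1$. Letting $\epsilon\to0$ proves that $J_\rho=\rho^\top g$ and that
$$g\le P^qg\quad\text{for all }q\in\mathcal Q.\tag{7}$$

Let $\mathcal K$ be the convex hull of the points
$$\big(r^q(s)-g(s),\ P^q(s,\cdot)-\delta_s\big)\in\mathbb R\times\mathbb R^{\mathcal S},\qquad s\in\mathcal S,\ q\in\mathcal Q.$$
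This set is compact. We claim that $(c,0)\in\mathcal K$ implies $c\ge0$. Write $(c,0)$ as a finite convex combination with weights $m_i$ and indices $(s_i,q^i)$, and choose $\mathcal Q'$ to contain all $q^i$. Average the $s_i$-entries of (6) for $v'_\gamma$ and $q^i$ with these weights. Since $\sum_im_iP^{q^i}(s_i,\cdot)=\sum_im_i\delta_{s_i}$, the result simplifies to
$$\sum_im_iv'_\gamma(s_i)\le\sum_im_ir^{q^i}(s_i).$$
Letting $\gamma\uparrow1$ and using $g'\ge g$ gives $c\ge0$.

Finally, fix a state $s_0$. For each $\gamma$, take $q$ with $v_\gamma=v_\gamma^q$, and let $d^\top=(1-\gamma)\delta_{s_0}^\top(I-\gamma P^q)^{-1}$. This is a probability vector. Averaging the points indexed by $(s,q)$ with weights $d(s)$ shows that
$$\big(v_\gamma(s_0)-d^\top g,\ (1-\gamma)(d^\top P^q-\delta_{s_0}^\top)\big)\in\mathcal K.$$
The second component tends to $0$. By compactness and the claim, the first has nonnegative limit inferior. By (7), $d^\top g\ge g(s_0)$. Hence $\liminf_{\gamma\uparrow1}v_\gamma(s_0)\ge g(s_0)$. $\blacksquare$

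### C.2 Proof of Lemma 2

Let $u_\gamma$ be the fixed point of the contraction $v\mapsto(\min_{f\in F_s}T_{\gamma,s}(f,v))_s$. Choosing a minimizer at each state gives $x^\gamma\in F$ with $u_\gamma=v_\gamma^{x^\gamma}$.

For $\pi\in\operatorname{box}(F)$, concavity in $f$ gives $T_\gamma^\pi u_\gamma\ge u_\gamma$. By (1), $v^\pi_\gamma\ge v_\gamma^{x^\gamma}$. Along some sequence $\gamma\uparrow1$, the policy $x^\gamma$ equals a fixed $\underline x$, and Lemma 1 gives $g^\pi\ge g^{\underline x}$.

If $\mathcal Q$ is $(s,a)$-rectangular, then $T_{\gamma,s}$ is affine in $f$, and the same argument with maxima gives $\overline x$. $\blacksquare$

### C.3 Proof of Lemma 3

Choose $\epsilon>0$ so that any two distinct numbers in the finite set $\{g^x(s):x\in F,\ s\in\mathcal S\}$ differ by more than $2\epsilon$. By Lemma 1, we can fix $\gamma$ with $\|v_\gamma^x-g^x\|\le\epsilon/2$ for all $x\in F$.

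We break ties with a perturbation $\eta=(\eta_{s,f})_{s\in\mathcal S,\,f\in F_s}$. Let $u^x$ be the fixed point of
$$\widetilde T^xv=\big(T_{\gamma,s}(x_s,v)+\eta_{s,x_s}\big)_s .$$
It is $(1-\gamma)^{-1}$-Lipschitz in $\eta$. Hence $\|u^x-g^x\|\le\epsilon$ whenever $\|\eta\|\le(1-\gamma)\epsilon/2$.

For $f\in F_s\setminus\{x_s\}$, the vector $u^x$ does not depend on $\eta_{s,f}$. The equation $T_{\gamma,s}(f,u^x)+\eta_{s,f}=u^x(s)$ therefore defines the graph of a continuous function, which is a null set of perturbations. Fix $\eta$ in the above ball and outside these finitely many null sets. Define
$$h(x)=\sum_su^x(s),\qquad N_s(x)=\{f\in F_s:T_{\gamma,s}(f,u^x)+\eta_{s,f}\ge u^x(s)\}.$$
Equality holds in the definition of $N_s(x)$ exactly when $f=x_s$.

In the situation of item 1, $\widetilde T^yu^x\ge u^x$ with a strict entry. By (1), $u^y\ge u^x$ with a strict entry, so $h(y)>h(x)$. Also $g^y\ge g^x-2\epsilon\mathbf 1$, which forces $g^y\ge g^x$ by the choice of $\epsilon$.

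In the situation of item 2, $\widetilde T^yu^x\le u^x$ with a strict entry, and (1) gives $h(y)<h(x)$. $\blacksquare$

### C.4 Proof of Lemma 4

The two parts adapt arguments of Nguyen (2021) and Nguyen (2019), respectively.

**The first two layers.** Let $n=|\mathcal S|$. A neuron with incoming parameters $\omega=(u,b)$ outputs $\phi(\omega)=\sigma(Xu+b\mathbf 1)\in\mathbb R^n$. These vectors span $\mathbb R^n$. To see this, choose $u$ so that $Xu$ has distinct entries. A nonzero vector orthogonal to $\phi(u,b)$ for all $b$ would give a linear dependence among translates of $\sigma$.

Fix $\omega_1^\circ,\dots,\omega_{n-1}^\circ$ such that $\mathbf 1,\phi(\omega_1^\circ),\dots,\phi(\omega_{n-1}^\circ)$ is a basis, and put $\omega_j^\circ=0$ for $j\ge n$. Given $Y_2$, use these incoming parameters, give the neurons $j\ge n$ zero outgoing weights, and solve uniquely for $b_2$ and the other rows of $W_2$. This defines a continuous right inverse.

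We now join any point of a fiber to the value of this right inverse. Suppose that $\phi(\omega_j)=c_0\mathbf 1+\sum_{i\ne j}c_i\phi(\omega_i)$, and let $o$ be row $j$ of $W_2$. As $t$ runs from $0$ to $1$, replace that row by $(1-t)o$, add $tc_io$ to each other row $i$, and add $tc_0o$ to $b_2^\top$. This preserves $Y_2$. We call it *emptying* neuron $j$, and afterwards $\omega_j$ can be moved freely.

Suppose that $\omega_i=\omega_i^\circ$ for $i<k$, where $k\le n-1$. The list $\mathbf 1,\phi(\omega_1),\dots,\phi(\omega_{n_1})$ has more than $n$ vectors, and its first $k$ are independent. So some $\phi(\omega_j)$ with $j\ge k$ lies in the span of its predecessors. Empty neuron $j$. If $j\ne k$, move $\omega_j$ to $\omega_k$ and empty neuron $k$. Then move $\omega_k$ to $\omega_k^\circ$.

After $n-1$ such steps, empty each remaining neuron into the basis and move its incoming parameters to $0$. We have reached the value of the right inverse.

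**Later layers.** Since $\sigma$ is a homeomorphism of $\mathbb R$, it suffices to treat the map $(M,W,b)\mapsto MW+\mathbf 1b^\top$. Fix $W^\circ$ of full column rank. Then $Y\mapsto(Y(W^\circ)^\dagger,W^\circ,0)$ is a continuous right inverse, where $\dagger$ denotes the pseudoinverse.

Consider a point in the fiber over $Y$. If $W$ lacks full column rank, choose unit vectors $u,v$ with $u^\top W=0$ and $Wv=0$. Move $M$ linearly to $M(I-uu^\top)$, and then move $W$ linearly to $W+uv^\top$. Both moves preserve $MW$, and the rank of $W$ increases by one. Repeat until $W$ has full column rank.

Next move $M$ linearly to $(Y-\mathbf 1b^\top)W^\dagger$, which stays in the fiber. For $n_{k-1}>n_k$, the $n_{k-1}\times n_k$ matrices of full column rank form a connected set (Evard and Jafari, 1994), and the pseudoinverse is continuous on it. Move $(W,b)$ to $(W^\circ,0)$ with $W$ in this set, keeping $M$ given by the same formula. This ends at the value of the right inverse. $\blacksquare$

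### C.5 Proof of Lemma 5

We use induction on $|G|$. If $|G|=1$, then $K(G)$ is a point. Otherwise, let $x$ minimize $h$ on $G$, and put $G'=G\setminus\{x\}$. By item 1 of Lemma 3, $x\notin N(y)$ for every $y\in G'$, so $G'$ is stable. It suffices to deform $K(G)$ onto $K(G')$.

The set $\mathcal S'=\{s:|N_s(x)|\ge2\}$ is nonempty, since otherwise item 2 would give $h(y)<h(x)$ for $y\in G'$. Choose $f_s\in N_s(x)\setminus\{x_s\}$ for each $s\in\mathcal S'$. Put $m(z)=\min_sz_s(x_s)$, so that
$$K(G')=\{z\in K(G):m(z)=0\}.$$

Suppose that $z\in K(G)$ has $m(z)>0$, and let $f\in\operatorname{supp}z_s$. The policy obtained from $x$ by using $f$ at state $s$ lies in $G$. By item 2 and the minimality of $h(x)$, we must have $f\in N_s(x)$. Thus $z$ lies in $C=\prod_s\Delta_{N_s(x)}$, and $C\subseteq K(G)$ by stability. In particular $z_s(x_s)=1$ for $s\notin\mathcal S'$, so the minimum defining $m(z)$ is attained in $\mathcal S'$.

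For $t\in[0,1]$, define
$$D_t(z)_s=\begin{cases}z_s+t\,m(z)\,(\delta_{f_s}-\delta_{x_s}),&s\in\mathcal S',\\ z_s,&s\notin\mathcal S'.\end{cases}$$
This is continuous in $(t,z)$, equals the identity at $t=0$, and fixes $K(G')$. If $m(z)>0$, then $D_t(z)$ stays in $C$ and $m(D_1(z))=0$. Hence $D$ is a deformation retraction of $K(G)$ onto $K(G')$, which is contractible by induction. $\blacksquare$
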